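# Sharp Budget Thresholds for Informed Voting in PoS Governance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Beccuti and Schneider, in which $2n+1$ delegated representatives buy information at linear cost, use pure strategies, and are paid from a budget with reward-cost ratio $R$. For general $n$, their conditional proportional sharing rule (CPSR) was known to raise effort above proportional sharing only for $R$ in an unquantified interval just below $R_n\approx n+1$. We find the exact range. Provided signals outweigh the prior at the proportional-sharing effort, CPSR has a symmetric, strictly sincere equilibrium with higher effort if and only if $r_n<R<R_n$, where $r_n$ is explicit and $r_n\sim(\pi n)^{1/4}/2$. Under a neutral prior, a ratio of $(\sqrt2+o(1))r_n$ lets CPSR reach the largest common effort that any rule can finance. With unequal efforts, $R\ge6$ gives CPSR a sincere equilibrium that always decides correctly, for every $n$ and every prior; sincerity is strict under a neutral prior. We also compute the supremum of accuracy over all budget-feasible rules and strictly sincere equilibria. Our positive results concern the existence of equilibria, not their selection.

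## 1 Introduction

A proof-of-stake community that pays delegated representatives (DReps) wants them to study proposals and to vote according to what they learn. It cannot verify which decision was right, and its budget is limited. A designer therefore needs to know how large the budget must be for a given rule to work, and how much better any other rule could do.

Beccuti and Schneider [3] model this problem with $N=2n+1$ DReps whose effort determines both signal precision and voting weight. They compare the proportional sharing rule (PSR) with CPSR, which pays the winning coalition only when it contains a majority of the DReps. Their Theorem 3 shows that CPSR supports the PSR effort with strict incentives to vote sincerely. Their Proposition 3 obtains higher effort when the reward-cost ratio $R$ is sufficiently close to, and below, $R_n=N^2/(4n)$. From $R_n$ onward, both rules reach perfect accuracy.

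These results leave open the range and size of the improvement, and what asymmetric equilibria can achieve. We address these questions in the same model, with the same pure-strategy equilibrium concept. Write $\delta=|\mu-1/2|$ for the bias of the prior $\mu$. We begin with a benchmark covering all rules.

> **Result 1. The designer's optimum.**
> The supremum of accuracy over all budget-feasible rules and strictly sincere equilibria has a closed form that does not depend on committee size. It exceeds the accuracy of following the prior exactly when $R>2\delta$.
>
> *Theorem 1.*

Our main result determines when CPSR improves on PSR.

> **Result 2. The exact range of higher effort.**
> There is an explicit threshold $r_n\sim(\pi n)^{1/4}/2$ such that the conclusion of [3, Proposition 3] holds if and only if $\max\{r_n,2\delta R_n\}<R<R_n$. For $R\le r_n$ and any prior, no CPSR equilibrium has a common effort above the PSR level.
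>
> Under a neutral prior, CPSR reaches the largest common effort that any rule can finance once $R$ passes a second threshold, asymptotic to $\sqrt2\,r_n$. The factor $\sqrt2$ is sharp.
>
> *Theorems 2 and 3.*

Symmetry limits the gain in effort to a factor $N/(N-1)$. Without symmetry, the same rule achieves much more.

> **Result 3. Perfect accuracy at a constant budget.**
> For every committee size and prior, CPSR has a sincere equilibrium with success probability one whenever $R\ge6$. It is strictly sincere under a neutral prior. Under a biased prior, strictly sincere CPSR equilibria cannot improve on the prior if $R<(n+1)\delta$.
>
> *Theorem 4.*

By comparison, the perfectly accurate equilibria of [3] require $R\ge R_n>n+1$.

**Roadmap.** Section 2 describes the model and solves the designer's problem. Section 3 recalls the two sharing rules. Section 4 studies CPSR, first with equal and then with unequal efforts. Section 5 discusses limitations. All proofs are in Appendix A.

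### 1.1 Related Literature

Our work is closest to [3]. The model, CPSR, and the idea of combining sincere and pooling continuations after effort deviations are due to that paper. The existence half of Theorem 2 is their construction, applied with an exact formula for the marginal return to effort. The converse requires control of every voting equilibrium that might follow a small deviation, which Lemma 2 supplies. Caragiannis and Schwartzbach [5] obtain a structural result for equilibria among equally weighted jurors, which applies in particular when pay increases with agreement. Under CPSR, a winner's pay falls as her coalition grows.

Birmpas, Lazos, Markakis and Penna [4] introduced effort-dependent voting weights, without strategic voting. They bound success by $1/2$ plus total effort, show that one DRep is optimal under linear costs, and concentrate effort by paying only DReps whose weight reaches a threshold. Theorem 1 measures what strict sincerity costs relative to their bound. Its construction adds a standard agreement bonus to their idea of targeting weights.

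Azrieli [2] studies contracts under which experts monitor one another and shows the value of treating identical experts unequally. Our proof of Theorem 1 uses the fact that spreading a fixed total precision unevenly makes binary signals more informative. To our knowledge this comparison is due to [2], and we include a short proof. Arrhenius and Markström [1] examine a related trade-off between group size and competence. Finally, the exponent in Proposition 1 is the classical full-dissipation exponent of Tullock's contest [6].

## 2 Model

We follow [3]. A proposal is good with probability $\mu\in(0,1)$ and bad otherwise. There are $N=2n+1\ge3$ DReps, who simultaneously choose efforts $x_i\in[0,1/2]$. We measure money in units of the marginal cost of effort. Effort $x_i$ thus costs $x_i$, and the budget is $R>0$, written $B/a$ in [3].

The weights $w_i=x_i/\sum_jx_j$ then become public; they are zero if total effort is zero. A DRep with positive effort can infer the effort profile $\mathbf x$ from them. Each DRep observes a private binary signal, correct with probability $1/2+x_i$ in either state. Signals are independent given the state.

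The DReps vote simultaneously to accept or reject. The side with greater weight is the winning coalition $W$, and a fair coin resolves ties. A payment rule gives DRep $i$ the amount $f_i(W,\mathbf x)$, and she maximizes expected payment minus effort. *Success* means accepting a good proposal or rejecting a bad one.

### 2.1 Designer's Problem and Incentive Properties

A DRep votes *sincerely* if she accepts exactly when her posterior probability of a good proposal exceeds $1/2$. Her sincere vote follows her signal if $x_i>\delta$ and follows the prior if $x_i<\delta$.

**Definition 1 (Incentive properties).**

1. A rule satisfies the *budget constraint* (BC) if its payments always sum to at most $R$.
2. The *participation constraint* (PC) requires nonnegative expected payoffs.
3. *Sincere-voting incentive compatibility* (SVIC) holds at a profile of positive efforts if, after each signal, every DRep's sincere vote is a best response to sincere voting by the others.
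4. SVIC is *strict* if that best response is unique whenever the posterior differs from $1/2$.

**Definition 2 (Equilibrium).** An *equilibrium* is a pure strategy profile whose votes are best responses after every effort profile, and whose efforts are optimal given those continuations. It is *sincere* if all efforts are positive, PC holds, and voting is sincere on the equilibrium path. It is *strictly sincere* if strict SVIC also holds there. A rule *supports* $x$ if it has a strictly sincere equilibrium with efforts $(x,\dots,x)$.

BC and PC imply $\sum_ix_i\le R$. No common effort can therefore exceed
$$\bar x:=\min\{1/2,\;R/N\}.$$

**Theorem 1 (Optimal accuracy under strict sincerity).** *For every $n\ge1$, the supremum of the success probability over all rules satisfying BC and all their strictly sincere equilibria is*
$$
V(R,\delta)=
\begin{cases}
\frac12+\delta,& R\le2\delta,\\[1mm]
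\min\Big\{1,\ \frac12+\max\big\{R-\delta,\ \frac{R+\delta(1-R^2)}2\big\}\Big\},&2\delta<R<1,\\[1mm]
1,&R\ge1.
\end{cases}
$$
*It is approached by anonymous rules with nonnegative payments that use only the weights and the winning coalition.*

Strict incentives to follow a signal require a second informed DRep. The two terms in the maximum correspond to two ways of providing one. Either a leader decides alone while a second DRep exerts effort just above $\delta$, or two equal leaders overturn the prior only when they agree. For $\delta<R\le2\delta$, the budget can buy a useful signal, but strict sincerity makes it impossible to use.

## 3 The Sharing Rules

PSR pays $Rw_i$ regardless of the votes. Its symmetric equilibrium effort is
$$x^{psr}=\min\{1/2,\;2nR/N^2\},$$
which reaches $1/2$ at $R=R_n$ [3, Proposition 1].

CPSR pays $Rx_i/\sum_{j\in W}x_j$ to each $i\in W$ if $|W|\ge n+1$ and $W$ has positive total effort. All other payments are zero. We use three results of [3] about CPSR, where *pooling* means that everyone casts the same vote regardless of signals.

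- **(F1)** Pooling is a voting equilibrium after every effort profile, and strict SVIC holds at every symmetric positive profile [3, Proposition 2].
- **(F2)** Strict SVIC holds at $(z,x,\dots,x)$ whenever $\delta<\min\{z,x\}$ [3, Lemma 1].
- **(F3)** CPSR supports $x^{psr}$ for all $n$, $\mu$ and $R$ [3, Theorem 3].

## 4 Effort and Accuracy under CPSR

### 4.1 Analysis

For a common effort $x$, put $p=1/2+x$ and $q=1/2-x$. Let $M_x$ be the size of the majority among $N$ signals of precision $p$. Define
$$
S(x)=\sum_{j=1}^n\binom{2j}{j}(pq)^{j-1},\qquad
\Delta_n(x)=x^2S(x)-\Big(\mathbb E\frac1{M_x}-\frac1N\Big).
$$
Let $g(z,x)$ be the expected budget share of a DRep with effort $z$ when the others exert $x$ and everyone follows her signal.

**Lemma 1 (Marginal incentives).**

1. *For $x>0$, $\;Nx\,\partial_zg(z,x)|_{z=x}=2n/N+\Delta_n(x)$.*
2. *Both $x^2S(x)$ and $\Delta_n(x)$ are strictly increasing on $[0,1/2]$, and $\Delta_n$ has a unique zero $\xi_n\in(0,1/2)$.*
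3. *If $n\to\infty$ and $Nx/(\pi n)^{1/4}\to\lambda\in[0,\infty)$, then $Nx^2S(x)\to4\lambda^2$ and $N\Delta_n(x)\to4\lambda^2-1$.*

Under PSR, the expression in part 1 equals $2n/N$. Thus $\Delta_n$ is the extra incentive that CPSR provides. It is the gain from being paid more often, minus the loss from competing within a smaller group.

A negative $\Delta_n$ does not by itself rule out higher effort, because some other voting equilibrium might punish shirking more severely. The next lemma excludes this.

**Lemma 2 (A necessary condition).** *Let $x>0$ satisfy*
$$4(n-1)x^2+x<1/2.\tag{1}$$
*The following statements hold under CPSR for every prior.*

1. *In each pure voting equilibrium at $(x,\dots,x)$, all DReps use the same map from signals to votes.*
2. *If $x>x^{psr}$ is the common effort of an equilibrium, then $Nx/R\le2n/N+\Delta_n(x)$.*

### 4.2 The exact threshold for higher effort

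**Theorem 2 (When CPSR improves on PSR).** *Let $r_n=N^2\xi_n/(2n)$.*

1. *If $R\le r_n$, then for every prior, no CPSR equilibrium, sincere or not, has a common effort above $x^{psr}$.*
2. *If $r_n<R<R_n$ and $\delta<x^{psr}$, then CPSR supports an effort $x\in(x^{psr},1/2)$ whose success probability strictly exceeds that of sincere PSR.*
3. *We have $r_1=9/(4\sqrt5)$, and $r_n\sim(\pi n)^{1/4}/2$ as $n\to\infty$.*

*In particular, CPSR supports some $x$ with $\delta<x^{psr}<x<1/2$ if and only if*
$$\max\{r_n,\,2\delta R_n\}<R<R_n.$$

This identifies the largest possible interval in [3, Proposition 3]. With three DReps and a neutral prior, it is approximately $(1.006,\,2.25)$. For large committees and a neutral prior, it covers all but a fraction of order $n^{-3/4}$ of $(0,R_n)$. Since $r_n\to\infty$, the theorem also shows that the advantage disappears at any fixed budget, as the numerical examples in [3] suggested.

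### 4.3 Reaching the budget bound

We next ask how much effort CPSR can support. Under a biased prior, this requires handling deviations so large that the deviator ignores her signal, a case that (F2) does not cover.

**Lemma 3 (A sufficient condition).** *Let $x\in[x^{psr},\bar x]$, and suppose that $\delta=0$ or $2nx(x-\delta)\ge1$. CPSR supports $x$ if*
$$\frac{Nx}R\le\frac n{n+1}+x(x-\delta)S(x).$$

**Theorem 3 (Optimal common effort).**

1. *For every prior, CPSR supports $\bar x$ if $2n\bar x(\bar x-\delta)\ge1$.*
2. *Let $\mu=1/2$, and let $\zeta_n\in(0,1/2]$ solve $\zeta_n^2S(\zeta_n)=1/(n+1)$. CPSR supports $\bar x$ for all $R\ge N\zeta_n$, and $N\zeta_n\sim\sqrt2\,r_n$.*
3. *Let $\mu=1/2$, and let $\hat x$ be the supremum of the efforts that CPSR supports. If $n\to\infty$ and $R/(\pi n)^{1/4}\to\lambda\in[0,\infty)$, then*
$$\frac{\hat x-x^{psr}}{\bar x-x^{psr}}\longrightarrow\min\big\{1,\ \max\{0,\,4\lambda^2-1\}\big\}.$$

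For a biased prior, part 1 covers $N\delta+3/(2\delta)\le R\le N/2$. When $R<N\delta$, symmetric sincere votes are uninformative under every rule. The gap between these two ranges has a width independent of $n$.

Where CPSR falls short of $\bar x$, a small change to its shares closes the gap.

**Proposition 1 (A rule that always reaches the bound).** *Modify CPSR so that an eligible winning coalition shares the budget in proportion to $w_i^{N/(N-1)}$. This rule satisfies BC and supports $\bar x$ for all $n$, $\mu$ and $R$.*

### 4.4 Unequal efforts and perfect accuracy

A symmetric equilibrium can be perfectly accurate only if $R\ge N/2$. Under CPSR, however, a few DReps can specialize in acquiring information.

**Theorem 4 (Perfect accuracy at a constant budget).**

1. *If $R\ge6$, then for every $n\ge1$ and every prior, CPSR has a sincere equilibrium with success probability one. If $\mu=1/2$, this equilibrium is strictly sincere.*
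2. *If $R<(n+1)\delta$, every strictly sincere CPSR equilibrium has success probability $1/2+\delta$.*

The construction gives the size requirement a second role. After an effort deviation, a small coalition can carry the vote while being too small to be paid. When no single DRep can change this outcome, it is a voting equilibrium in which the deviator earns nothing.

## 5 Conclusion and Discussion

Under a neutral prior, CPSR moves from matching PSR to reaching the best possible common effort as the budget crosses a window of order $n^{1/4}$. With unequal efforts, a constant budget suffices for perfect accuracy. A biased prior makes strict sincerity costly: informative voting then needs $R>2\delta$ under the best rule, and $R\ge(n+1)\delta$ under CPSR.

Three limitations remain. First, our constructions rely on particular continuations after deviations, and insincere equilibria still exist. Second, the upper bounds on CPSR effort concern pure strategies, as in [3]; we have not determined what mixed continuations can sustain. Third, the rules approaching $V$ are tailored to $R$ and $\mu$, and the constant $6$ in Theorem 4 has not been optimized.

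## References

1. G. Arrhenius and K. Markström. More, better or different? Trade-offs between group size and competence development in jury theorems. arXiv:2404.09523, 2024.
2. Y. Azrieli. Monitoring experts. *Theoretical Economics* 16, 1313–1350, 2021.
3. J. Beccuti and M. Schneider. Rewarding informed voting in PoS governance. arXiv:2610.07959, 2026.
4. G. Birmpas, P. Lazos, E. Markakis and P. Penna. Reward schemes and committee sizes in proof of stake governance. arXiv:2406.10525, 2024.
5. I. Caragiannis and N. I. Schwartzbach. Outsourcing adjudication to strategic jurors. arXiv:2201.06597, 2022.
6. G. Tullock. Efficient rent seeking. In *Toward a Theory of the Rent-Seeking Society*, 97–112. Texas A&M University Press, 1980.

## A Missing Proofs

In every construction, effort profiles not otherwise mentioned are followed by pooling on rejection. This includes all profiles containing a zero effort, so only DReps with positive effort need to infer the profile.

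### A.1 Proof of Theorem 1

**Two informed DReps are needed.** Call a DRep *responsive* if her sincere vote depends on her signal. This requires $x_i\ge\delta$. If nobody is responsive, success is $1/2+\delta$.

As in [3, Theorem 1], a strictly sincere equilibrium cannot have exactly one responsive DRep. Her payments from the two votes would not depend on her signal. Yet she must strictly prefer acceptance after a good signal and weakly prefer rejection after a bad one.

If $R\le2\delta$, two responsive DReps and a third positive effort would exceed the budget. Success is therefore $1/2+\delta$, and (F3) attains it. Assume $R>2\delta$ from now on.

**Upper bound.** We may assume $R<1$. Since $V\ge1/2+\delta$, we may also assume that the two highest efforts $x_1\ge x_2$ belong to responsive DReps. If $x_1>R/2$, DRep 1 decides alone, and success is $1/2+x_1\le\min\{1,\,1/2+R-\delta\}$.

Otherwise all efforts lie in $[0,R/2]$. Success is at most the accuracy of an optimal decision based on all signals. Consider two signals with efforts $u\ge v$ and a prior with bias $d$. An optimal decision follows the prior, follows the stronger signal, or overturns the prior only when both signals oppose it. Its accuracy is therefore
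$$\frac12+\max\Big\{d,\ u,\ \frac{u+v}2+d\Big(\frac12-2uv\Big)\Big\}.\tag{2}$$

Expression (2) is nondecreasing in each effort. It also does not decrease when $u$ and $v$ move apart with their sum fixed. Conditioning on the remaining signals only changes the prior, so both properties hold for any pair in a larger profile.

Repeatedly spread two efforts in $(0,R/2)$ until one reaches an endpoint. Total effort is at most $R$, so this ends with at most two positive efforts. Success is thus bounded by (2) at $u=v=R/2$ and $d=\delta$, which equals $1/2+(R+\delta(1-R^2))/2$.

**Implementation.** Fix a target $\mathbf x^\circ=(x_1,x_2,\varepsilon,\dots,\varepsilon)$ with $x_1\ge x_2>\delta$, total effort $X<R$, and $0<\varepsilon<x_2^2/x_1$. Pay nothing unless the weights are a permutation of the target weights. If they are, call the two heaviest DReps *leaders* and pay
$$f_i=w_i\big(X+(R-X)\alpha_i\big),$$
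where $\alpha_i$ is the fraction of the leaders other than $i$ who vote as $i$ does. This rule satisfies BC, and pooling is always a voting equilibrium.

Prescribe sincere voting at $\mathbf x^\circ$. PC holds there because $f_i\ge w_iX=x_i$. A DRep with posterior $\nu$ expects another DRep $j$ who is a leader to accept with probability $1/2+(2\nu-1)x_j$. Hence strict SVIC holds.

A unilateral effort deviation can be paid only if it produces a permutation of $c\,\mathbf x^\circ$ with $c\ne1$. Both the largest and the smallest effort would then change, so the deviator must move from one extreme to the other. This forces $N=3$ and either $(x_1,x_2)=c(x_2,\varepsilon)$ or $(x_2,\varepsilon)=c(x_1,x_2)$. Both give $x_2^2=x_1\varepsilon$, which we excluded. Thus $\mathbf x^\circ$ is the effort profile of a strictly sincere equilibrium.

It remains to choose targets, taking $\varepsilon$ sufficiently small in each case.

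- Let $x_2\downarrow\delta$ and $x_1\uparrow\min\{1/2,R-\delta\}$, keeping $x_1+x_2<R$. DRep 1 decides alone, and success tends to $\min\{1,\,1/2+R-\delta\}$.
- If $\delta>0$, let $x_1=x_2=y\uparrow\min\{R,1\}/2$. The other DReps resolve disagreements in favor of the prior, so success is $1/2+y+\delta(1/2-2y^2)$.

The larger limit is $V(R,\delta)$. ∎

### A.2 Proof of Lemma 1

Put $A_k=\binom{2n}kp^kq^{2n-k}$ and $C_k=\binom{2n}kq^kp^{2n-k}$. A DRep with effort $z>0$ is paid exactly when $k\ge n$ others share her vote. Hence
$$g(z,x)=\sum_{k=n}^{2n}\Big[\big(\tfrac12+z\big)A_k+\big(\tfrac12-z\big)C_k\Big]\frac z{z+kx}.$$

Let $F_j$ be the probability that a majority of $2j+1$ signals is correct. Two extra signals change a majority only if its margin is one and both oppose it. Therefore
$$F_j-F_{j-1}=\binom{2j-1}{j}(pq)^j(p-q)=x\binom{2j}j(pq)^j.$$
Using $F_0=p$ and $\frac N{k+1}\binom{2n}k=\binom N{k+1}$, we obtain
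$$\eta(x):=N\sum_{k=n}^{2n}\frac{A_k-C_k}{k+1}=\frac{F_n}p-\frac{1-F_n}q=\frac{F_n-p}{pq}=xS(x).\tag{3}$$
The identity $\eta=xS$ extends to $x=1/2$ by continuity. By symmetry among the DReps,
$$pA_k+qC_k=\frac{k+1}N\Pr(M_x=k+1)\qquad(k\ge n).\tag{4}$$

*Part 1.* Differentiating $g$ and using (3) and (4) gives
$$Nx\,\partial_zg\big|_{z=x}=x\eta+N\sum_{k=n}^{2n}\frac{k(pA_k+qC_k)}{(k+1)^2}=x^2S+1-\mathbb E\frac1{M_x}.$$

*Part 2.* The derivative $F_n'(x)=N\binom{2n}n(pq)^n$ is decreasing. So $F_n-p$ is concave, positive on $(0,1/2)$, and zero at $1/2$. It follows that $(F_n-p)/q$ is nondecreasing. Hence $x^2S=(x/p)(F_n-p)/q$ is strictly increasing.

For $k\ge n+1$, differentiating the two binomial tails gives $\frac d{dx}\Pr(M_x>k)=N(A_k-C_k)$. Also,
$$\mathbb E\frac1{M_x}=\frac1{n+1}-\sum_{k=n+1}^{2n}\frac{\Pr(M_x>k)}{k(k+1)}.$$
Since $A_k\ge C_k$ for $k\ge n$, we get
$$0\le-\frac d{dx}\,\mathbb E\frac1{M_x}\le\frac{xS(x)}{n+1}.\tag{5}$$
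Thus $\Delta_n$ is strictly increasing. Finally, $\Delta_n(0)<0$ and $\Delta_n(1/2)=1/2$.

*Part 3.* Here $nx^2\to0$, so $(4pq)^n\to1$. From $\binom{2j}j4^{-j}\sim(\pi j)^{-1/2}$ we get $S(x)\sim8\sqrt{n/\pi}$, and hence $Nx^2S\to4\lambda^2$. Moreover, $N/M_x\le2$ and $N/M_x\to2$ in probability. Therefore $N\,\mathbb E[1/M_x]\to2$. ∎

### A.3 Proof of Lemma 2

*Part 1.* When $k$ others accept, the gain in budget share from accepting rather than rejecting is
$$h(k)=\frac{\mathbf 1\{k\ge n\}}{k+1}-\frac{\mathbf 1\{k\le n\}}{2n-k+1}.$$
This has the sign of $k-n$. Each DRep follows her signal, reverses it, or casts a constant vote. By (1), we have $0<q<p$.

**Followers and reversers cannot coexist.** Suppose that $i$ follows and $j$ reverses. Let $P_k$ be the probability, in the good state, that $k$ of the remaining DReps accept. Put $D_t=\sum_kP_kh(k+t)$ for $t=0,1$.

We claim that $D_1\le0$ implies $D_0<0$. As the law of a sum of independent Bernoulli variables, $(P_k)$ is log-concave and its support is an interval. If $D_1\le0$, the support contains a point below $n$. If also $P_n=0$, the claim is immediate. Otherwise set $\kappa=P_n/P_{n-1}$. By log-concavity, every term of
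$$D_0-\kappa D_1=\sum_k(P_k-\kappa P_{k-1})h(k)$$
is nonpositive, and the term at the bottom of the support is negative. This proves the claim.

A DRep's expected gain from accepting is affine in her posterior. For $i$, it is nonnegative at her higher posterior and nonpositive at her lower one, so it is nonnegative at posterior one. The opposite holds for $j$. Thus
$$qD_1+pD_0\ge0\ge pD_1+qD_0.$$
The first inequality and the claim give $D_1>0$. Eliminating $D_0$ gives $(p^2-q^2)D_1\le0$, a contradiction.

**Constant and nonconstant voters cannot coexist.** Reversing all votes preserves equilibrium, so we may assume that the nonconstant voters are $m\ge1$ followers. Renaming states, signals and votes if necessary, we may also assume that $c\ge1$ DReps always accept.

Let $\nu\in(0,1)$ be the posterior after a bad signal, and let $L=p/q$. For $0\le\ell\le m$, define
$$Q_\ell=\binom m\ell\big[\nu p^\ell q^{m-\ell}+(1-\nu)q^\ell p^{m-\ell}\big],$$
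$$o_\ell=\frac\nu{1-\nu}L^{2\ell-1-m},\qquad
\beta_\ell=q+\frac{2x\,o_\ell}{1+o_\ell},\qquad t_\ell=\frac\ell{\beta_\ell}.$$

After a bad signal, a constant accepter assigns probability $Q_\ell$ to exactly $\ell$ followers accepting. A follower with a bad signal assigns probability $Q_\ell t_\ell/m$ to exactly $\ell-1$ other followers accepting. Their incentive constraints are
$$\sum_\ell Q_\ell\,h(c-1+\ell)\ge0\ge\sum_\ell Q_\ell t_\ell\,h(c-1+\ell).\tag{6}$$

Since $(1+o)(1+L^2o)\ge(1+L)^2o$ for $o>0$,
$$\beta_{\ell+1}-\beta_\ell=\frac{2x(L^2-1)o_\ell}{(1+o_\ell)(1+L^2o_\ell)}\le2x\,\frac{L-1}{L+1}=4x^2.$$
For $\ell\le n-1$, condition (1) gives $4x^2\ell<q\le\beta_\ell$. For every $\ell'>\ell$ we then have
$$\ell\beta_{\ell'}\le\ell\beta_\ell+4x^2\ell(\ell'-\ell)<\ell'\beta_\ell,$$
that is, $t_\ell<t_{\ell'}$.

The sign of $h(c-1+\ell)$ is that of $\ell-\ell_0$, where $\ell_0=n+1-c\le n$. The first inequality in (6) forces $m>\ell_0$. Let $t^*$ be the largest $t_\ell$ with $0\le\ell<\ell_0$, or zero if there is none. Every term of $\sum_\ell Q_\ell(t_\ell-t^*)h(c-1+\ell)$ is nonnegative, and the term $\ell=m$ is positive. This contradicts (6).

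Finally, if all votes are constant, they must agree, since a member of the minority would gain by switching.

*Part 2.* By part 1, every DRep has expected share $1/N$ on the equilibrium path. Let one DRep deviate to efforts $z\uparrow x$. There are finitely many profiles of maps from signals to votes, so one such profile is prescribed along a subsequence.

For $0<z\le x$, the weighted majority coincides with the numerical majority. Interim payoffs are therefore continuous in $z$, and this profile is also a voting equilibrium at $z=x$. By part 1, the deviator's share along the subsequence is either $z/(z+2nx)$, under pooling, or $g(z,x)$, when all follow or all reverse their signals.

These deviations are unprofitable, so $R$ times the derivative of that share at $z=x$ is at least one. Under pooling, this quantity is $2nR/(N^2x)=x^{psr}/x<1$. Hence $R\,\partial_zg|_{z=x}\ge1$, and Lemma 1 gives the result. ∎

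### A.4 Proof of Theorem 2

*Part 1.* Write $\xi=\xi_n$. Suppose that $R\le r_n$ and that an equilibrium has common effort $x>x^{psr}$. Zero effort guarantees a zero payoff, so PC holds and $x\le R/N\le N\xi/(2n)$. Since $M_\xi\ge n+1$, the definition of $\xi$ gives
$$\xi^2S(\xi)\le\frac1{n+1}-\frac1N=\frac n{N(n+1)}.\tag{7}$$

We first verify (1).

- For $n=1$, we have $\Delta_1(x)=\frac52x^2-\frac18$. Hence $\xi=1/\sqrt{20}$ and $x<1/2$.
- For $n=2$, we have $\Delta_2(1/5)\ge0.1304-\frac2{15}(1-0.7^5)>0$. Hence $\xi<1/5$ and $x<1/4$.
- For $n\ge3$, (7) gives $\xi^2S(\xi)\le3/28$. From $S\ge2$ we get $1/4-\xi^2>1/6$, and so $S(\xi)>3$. This in turn gives $1/4-\xi^2>0.21$. Hence $S(\xi)>4.1$ for $n=3$, and $S(\xi)>4.7$ for $n\ge4$. In both cases, (7) yields
$$nx^2\le\frac N{4(n+1)S(\xi)}<\frac7{64}.$$
Since $x-4x^2\le1/16$, condition (1) follows.

Put $s=x/\xi\le3/2$. Lemma 2 gives $\Delta_n(x)\ge\frac{2n}N(x/x^{psr}-1)>0$, so $s>1$. Because $x^{psr}\le\xi$, it also gives
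$$\Delta_n(x)\ge\frac{2n}N(s-1).$$
On the other hand, $S$ is nonincreasing. Integrating (5) from $\xi$ to $x$ and applying (7), we obtain
$$\Delta_n(x)\le\Big(1+\frac1{2(n+1)}\Big)(x^2-\xi^2)S(\xi)\le\frac54\cdot\frac{(s^2-1)\,n}{N(n+1)}<\frac{2n}N(s-1).$$
The last step uses $\frac54(s+1)\le\frac{25}8<2(n+1)$. This is a contradiction.

*Part 2.* We use the continuations of [3, Proposition 3]. Put $\tau=2n(R/N-x)$. If a deviation from $x$ to $z$ is followed by pooling, the deviator gains
$$\frac{Rz}{z+2nx}-z-\Big(\frac RN-x\Big)=\frac{(z-x)(\tau-z)}{z+2nx}.\tag{8}$$

Since $R>r_n$, we have $x^{psr}>\xi$. Lemma 1 then gives $R\,\partial_zg>1$ at $z=x=x^{psr}$. As $x\downarrow x^{psr}$, we have $\tau\uparrow x^{psr}$. We can therefore choose $x>x^{psr}$ such that $\delta<\tau<x<1/2$ and $R\,\partial_zg(z,x)>1$ for all $z\in[\tau,x]$.

Prescribe sincere voting on the path and after unilateral deviations to $z\in(\tau,x)$. All continuations are voting equilibria by (F1) and (F2). Deviations within $(\tau,x)$ are unprofitable because $Rg(z,x)-z$ is increasing there. All other deviations are unprofitable by (8). PC follows from $\tau>0$, and success is $F_n(x)>F_n(x^{psr})$.

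*Part 3.* The value of $r_1$ follows from $\xi_1=1/\sqrt{20}$. By parts 2 and 3 of Lemma 1, $N\xi_n/(\pi n)^{1/4}\to1/2$, which gives the asymptotic formula.

The final assertion follows because, for $R<R_n$, the inequality $\delta<x^{psr}$ is equivalent to $R>2\delta R_n$. ∎

### A.5 Proof of Lemma 3

The hypotheses imply $\delta<x$. Prescribe sincere voting on the path. Strict SVIC holds by (F1), and PC holds because $x\le R/N$.

Upward deviations exist only if $x<1/2$. Then $x\ge2nR/N^2$, so $\tau\le x$, and pooling deters them by (8). Zero effort is unprofitable by PC.

Consider a deviation to $z=\rho x$ with $0<\rho<1$. Prescribe that the other DReps follow their signals. The deviator follows hers if $z>\delta$, and otherwise votes for the alternative favored by the prior.

**The deviator.** In either state, a correct vote gives her expected share $\sum_{k\ge n}A_k\rho/(k+\rho)$. An incorrect vote gives the smaller share $\sum_{k\ge n}C_k\rho/(k+\rho)$. Her prescribed vote is therefore optimal. It is correct with probability $1/2+y$, where $y=\max\{z,\delta\}$.

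Let $\sigma$ be her expected share, and put $\Gamma=(x-\delta)\eta(x)$. For $k\ge n$ we have $\frac{k+1}{k+\rho}\le\frac{n+1}{n+\rho}$. We also have $x-y\ge(1-\rho)(x-\delta)$. By (3) and (4),
$$N\sigma\le\frac{\rho(n+1)}{n+\rho}\big[1-(x-y)\eta\big]\le\frac{\rho(n+1)}{n+\rho}\big[1-(1-\rho)\Gamma\big].$$
Consequently,
$$\frac{1-N\sigma}{1-\rho}\ge\frac{n+\rho(n+1)\Gamma}{n+\rho}\ge\min\Big\{1,\ \frac n{n+1}+\Gamma\Big\}\ge\frac{Nx}R.$$
The middle step holds because the fraction is monotone in $\rho\in[0,1]$. Thus her lost payment $R(1/N-\sigma)$ is at least her saved cost $x-z$.

**The other DReps.** If $z>\delta$, their votes are optimal by (F2). Suppose that $0<z\le\delta$, so that $2nx(x-\delta)\ge1$. By symmetry, take $\mu=1/2+\delta$, so the deviator always accepts.

If $x=1/2$, the hypothesis forces $n\ge3$. A DRep voting against her perfect signal is then in a coalition of at most two and is unpaid. So assume $x<1/2$.

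Fix a nondeviator, and let $\ell$ count the nondeviators on her side, including herself. Accepting gives her share $1/(\ell+\rho)$ if $\ell\ge n$. Rejecting gives $1/\ell$ if $\ell\ge n+1$. The count $\ell$ has probability $\ell A_\ell/(2np)$ when her vote is correct, and $\ell C_\ell/(2nq)$ otherwise.

Put $t=A_n=C_n$ and $e=\sum_{\ell>n}C_\ell$. With $\rho$ replaced by zero, her expected shares multiplied by $2n$ are as follows.

| State | Accept | Reject | Difference |
|---|---|---|---|
| good | $(1-e)/p$ | $e/q$ | $d:=(q-e)/(pq)$ |
| bad | $(e+t)/q$ | $(1-e-t)/p$ | $-d+t/(pq)$ |

Since $e\le1-F_n$, (3) gives $d\ge xS(x)$. The $n$ terms of $S$ decrease from $2$ to $t/(pq)$. Hence $d\ge2x$ and $d\ge nxt/(pq)$.

After a bad signal, the good and bad states have weights $\mu q$ and $(1-\mu)p$. The weighted difference is
$$-(x-\delta)d+\frac{(1-\mu)p\,t}{pq}\le\frac t{pq}\Big[\frac12-nx(x-\delta)\Big]\le0.$$
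Restoring $\rho>0$ only lowers the value of accepting, so rejection is optimal.

After a good signal, the weights are $\mu p$ and $(1-\mu)q$. The weighted difference is at least $(x+\delta)d\ge2x^2\ge1/n$. The weighted value of accepting is $\mu(1-e)+(1-\mu)(e+t)\le1$. Restoring $\rho$ reduces it by at most a fraction $1/(n+1)$. Acceptance is therefore optimal. ∎

### A.6 Proof of Theorem 3

*Part 1.* Since $S\ge2$, we have $\bar x(\bar x-\delta)S(\bar x)\ge1/n$. Also $N\bar x/R\le1$, so Lemma 3 applies.

*Part 2.* The function $x^2S(x)$ increases from $0$ to $1/2$, so $\zeta_n$ is well defined. If $R\ge N\zeta_n$, then $\bar x\ge\zeta_n$, and Lemma 3 applies. Since $N\zeta_n^2S(\zeta_n)\to2$, Lemma 1 gives $N\zeta_n/(\pi n)^{1/4}\to1/\sqrt2$.

*Part 3.* Write $x=x^{psr}+\theta(\bar x-x^{psr})$ with $\theta\in[0,1]$. For large $n$, we have $Nx/R=(2n+\theta)/N$, and (1) holds for every $\theta$.

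The value $\theta=0$ is supported by (F3). By Lemma 3, $\theta$ is supported if $\theta\le Nx^2S(x)-n/(n+1)$. By Lemma 2, a positive $\theta$ is supported only if $\theta\le N\Delta_n(x)$. By Lemma 1, both bounds tend to $4\lambda^2-1$, uniformly in $\theta$. ∎

### A.7 Proof of Proposition 1

BC is immediate. At symmetric profiles the rule coincides with CPSR, so strict SVIC holds there. Pooling remains a voting equilibrium because a lone dissenter is unpaid. Prescribe sincere voting at $(\bar x,\dots,\bar x)$, where each DRep obtains $U=R/N-\bar x\ge0$.

Let $\gamma=N/(2n)$. The arithmetic-geometric mean inequality gives $\rho^\gamma+2n\ge N\rho^{\gamma/N}=N\rho^{\gamma-1}$. A deviation to $\rho\bar x$, followed by pooling, therefore yields
$$\frac{R\rho^\gamma}{\rho^\gamma+2n}-\rho\bar x\le\rho U\le U.$$
The last step holds because either $U=0$, or $\bar x=1/2$ and $\rho\le1$. ∎

### A.8 Proof of Theorem 4

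*Part 1.* If $n\le4$, then $R_n\le81/16<6$, and (F3) gives a strictly sincere equilibrium with effort $1/2$.

Let $n\ge5$. Three *experts* exert effort $1/2$, and the remaining $m=2n-2$ *minor* DReps exert $\varepsilon>0$. Choose $m\varepsilon\le1/24$, and also $\varepsilon<\delta$ if $\delta>0$. Voting on the path is sincere.

**Voting incentives.** Two experts outweigh everyone else. The correct alternative therefore wins, even if one DRep changes her vote. An incorrect vote is never paid, so the experts' votes are optimal.

If $\delta=0$, a correct vote gives any fixed DRep the same positive expected payment in both states. Hence strict SVIC holds.

If $\delta>0$, the minor DReps follow the prior. One who switches is in a coalition of at most four and is never paid. Hence SVIC holds.

**Payoffs.** If $\delta>0$, everyone is paid in the favored state, which has probability above $1/2$.

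If $\delta=0$, an expert is paid with probability at least $\Pr(\mathrm{Bin}(2n-2,\frac12)\ge n-2)\ge1/2$. A minor DRep is paid with probability at least
$$\tfrac12\Pr\big(\mathrm{Bin}(2n-3,\tfrac12)\ge n-3\big)>\tfrac14.$$
This bound does not depend on $\varepsilon$.

A paid minor DRep receives at least $6\varepsilon/(3/2+m\varepsilon)$. In both cases, her payoff is therefore nonnegative for small $\varepsilon$. A paid expert receives at least $R/4$, so her payoff is at least $R/8-1/2\ge R/24$.

**Effort deviations.** Suppose that a minor DRep deviates to a positive effort, or that an expert deviates to $z>m\varepsilon$. Let $C$ consist of the experts and the deviator. Prescribe that $C$ accepts and everyone else rejects.

Coalition $C$ wins, and it still wins if any one member leaves. Indeed, its remaining effort exceeds $1/2+m\varepsilon$, while the opposing effort is at most $1/2+m\varepsilon$. A member who switches therefore loses. An outsider who switches joins a coalition of at most $5\le n$ members, which is unpaid. This continuation is thus a voting equilibrium with zero payments, and the deviation is unprofitable.

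The remaining deviations are followed by pooling. A minor DRep choosing zero effort obtains zero. An expert choosing $z\le m\varepsilon$ faces total effort at least one, so she receives at most $Rz\le R/24$. Neither deviation is profitable.

*Part 2.* Each responsive DRep exerts at least $\delta$, so there are at most $n$ of them. Suppose there is one. After a signal opposing the prior, her sincere vote places her in a coalition containing only responsive DReps, which is never paid.

Payments are nonnegative, so this vote cannot be her unique best response. Strict SVIC then forces her posterior to equal $1/2$. In that case, she assigns positive probability to the event that the favored state holds and all others vote for it. Switching gives her a positive expected payment, contradicting SVIC. Hence nobody is responsive, and success is $1/2+\delta$. ∎
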